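# The Worst-Case Loss of a Bit-Error-Rate Interface in Gaussian Source Broadcast Is Nearly Linear in the Number of Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian, Diggavi and Shamai showed that source-channel separation through error-free bits broadcasts a Gaussian source to $K$ users within a factor $K$ of the optimal distortions. We ask whether unreliable bits do better. The channel code carries uniform bits with error probabilities that may depend on the bit and on the user. The source code is an arbitrary code for independent binary symmetric channels with these error probabilities. On a Gaussian broadcast channel with matched bandwidth and signal-to-noise ratios $e^{2k}$, we prove that every such scheme, of any block length, loses a factor $\Omega(K/\log^4K)$ at some user. If soft decisions are passed on, the loss is still $\Omega(\sqrt K/\log^2K)$. On a second channel, whose consecutive signal-to-noise ratios differ by a factor of order $K$, hard decisions do help: their loss is $\sqrt K$ up to a polylogarithmic factor, while error-free bits lose at least $K/2$.

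**Index Terms:** Bit error rate, Gaussian source, joint source-channel coding, unequal error protection.

## I. Introduction

Separating source coding from channel coding is suboptimal in broadcast, but its cost is limited. Tian, Diggavi and Shamai [1] proved that for a Gaussian source and any $K$-user broadcast channel, successive refinement combined with a degraded message set code achieves every achievable distortion vector up to a factor $K$. Mendlovic and Feder [2] gave related bounds for other sources. For error-free bits the order $K$ cannot be improved, as a short comparison with uncoded transmission [3] shows.

A natural remedy keeps the bits but lets them be unreliable. The channel code promises an error probability for each bit at each user, and the source code is designed for these errors. A weak user can then profit from bits it cannot decode, so the system degrades gracefully while remaining modular. Tung *et al.* [4] proposed a multi-level bit-error-rate interface in this spirit and evaluated it experimentally. Other enlarged interfaces were studied in [5], and the soft-decision version resembles bit-interleaved coded modulation [6]. We know of no earlier bound on what such an interface must lose in broadcast.

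In this work we show that, with hard decisions, the worst-case factor of [1] can be improved by at most a polylogarithmic amount. This holds although the interface is polynomially stronger than error-free bits: on a channel with widely spaced users it reduces the loss from order $K$ to order $\sqrt K$. We prove that this exponent is also exact.

The outer bounds of [1], [7]–[10] hold for all joint codes. Our channels have matched bandwidth, where uncoded transmission is optimal for everyone, so those bounds cannot show any loss. We retain their auxiliary variable, a noisy copy of the source introduced by Ozarow [11], and add two ingredients.

The first is an inequality for the Gaussian channel, proved by optimal transport. Its proof uses the comparison of Zolotarev and Wasserstein distances due to Rio in dimension one and to Bołbotowski and Bouchitté [12] in general, which we rederive by a regularization in the style of [13]. It also uses the Wasserstein continuity of entropy of Polyanskiy and Wu [14]. The second ingredient isolates a group of bits to which the inequality applies, by bookkeeping of the kind used in area theorems [15].

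Section II defines the problem and states two lemmas. Section III gives the results, Section IV proves them, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Definition and Review

Logarithms are natural, and $c,c_1,c_2$ are positive absolute constants. The value of $c$ may change from line to line.

The source is i.i.d. $\mathcal N(0,1)$ and distortion is mean squared error. User $k$ receives the channel input plus white Gaussian noise of variance $N_k$, where $N_1>\dots>N_K$. The input power is $1$, and there is one channel use per source sample. Uncoded transmission gives every user its optimal distortion $D_k^*=N_k/(1+N_k)$. The *loss* of a scheme with distortions $D_k$ is
$$\gamma=\max_k D_k/D_k^* .$$

A *symmetric channel* maps $x\in\{\pm1\}$ to $(xE,\rho)$. Here $(E,\rho)$ is independent of $x$, $E\in\{\pm1\}$, $\rho\in[0,1]$ and $\mathbb E[E|\rho]=\rho$. For constant $\rho$ this is a binary symmetric channel (BSC).

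**Definition 1.** A *soft interface* is an array of symmetric channels $T_{ik}$, $1\le i\le M$, $1\le k\le K$, in which $T_{ik}$ is a degraded version of $T_{i,k+1}$. It is a *hard interface* if every $T_{ik}$ is a BSC.

**Definition 2.** A *scheme* consists of an interface and two codes.

- The *channel code* maps a uniform $A\in\{\pm1\}^M$ to $X\in\mathbb R^n$ with $\mathbb E|X|^2\le n$. User $k$ produces outputs $\hat A_{ik}$ such that the channel from $A_i$ to $\hat A_{ik}$ is $T_{ik}$. The joint law of the errors is unrestricted, and the code may use randomness shared by all terminals.
- The *source code* maps $n$ source samples $S$ to $B\in\{\pm1\}^M$. Its $k$-th decoder has distortion $D_k$ when the bits $B_i$ pass independently through the channels $T_{ik}$.

Let $\Gamma_{\rm hard}$ and $\Gamma_{\rm soft}$ be the infimum of the loss over all schemes of each kind, with $n$ and $M$ arbitrary.

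Scrambling with shared random signs makes the bits uniform and the errors symmetric. After further random flips, any upper bound $p_{ik}\le1/2$ on a bit error probability can be met with equality. The degradedness condition costs nothing, because a strong user can imitate a weak one. In the hard case one takes running minima of the $p_{ik}$, and in the soft case one outputs bitwise posteriors.

The two codes are joined by an *interleaver*. Take $M$ channel blocks and form $M$ rows, where row $l$ takes its $i$-th bit from block $l+i \bmod M$. Errors within a row are then independent, and each row can carry one source block.

With error-free bits, separation achieves exactly the nonincreasing vectors in $(0,1]^K$ satisfying
$$\sum_{k=1}^K (N_k-N_{k+1})/D_k\le 1+N_1,\qquad N_{K+1}=0; \tag{1}$$
see [1]. Since the error probabilities can be made exponentially small in $n$, the factor-$K$ theorem of [1] gives $\Gamma_{\rm soft}\le\Gamma_{\rm hard}\le K$. If $N_k=\lambda^{-k}$, then (1) forces
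$$\gamma\ge K(\lambda-1)/(\lambda+1)\quad\text{for error-free bits.} \tag{2}$$

We also use [1, Lemma 1]. If $V$ determines $S$ to distortion $D$, and $U$ is $S$ plus independent white Gaussian noise of variance $\tau$, then
$$I(U;V)\ge\frac n2\log\frac{1+\tau}{D+\tau}. \tag{3}$$

Let $\theta_{ik}$ be the posterior mean of a uniform input to $T_{ik}$, and put
$$\psi_{ik}(\mu)=\sum_{j\ge1}\frac{\mu^{2j}\,\mathbb E\theta_{ik}^{2j}}{2j(2j-1)},\qquad C_{ik}=\psi_{ik}(1).$$
An input of mean $\mu$ has mutual information $C_{ik}-\psi_{ik}(\mu)$ across $T_{ik}$, so $C_{ik}$ is the capacity. The moments of $\theta_{ik}$ above are nondecreasing in $k$. Hence, for $k'\ge k$, the function $\psi_{ik'}-\psi_{ik}$ is convex and lies between $0$ and $C_{ik'}-C_{ik}$.

**Lemma 1.** Let $0<u\le1$. Put $\omega(u)=u(2+\log\frac1u)$ for a hard interface and $\omega(u)=2\sqrt u$ for a soft one. If $C_{iK}-C_{ik}>\omega(u)C_{iK}$, then $\psi_{ik}\le\frac2u(\psi_{iK}-\psi_{ik})$.

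In the next lemma, and throughout, a bar denotes division by the dimension.

**Lemma 2.** Let $X,S$ be square-integrable vectors of the same dimension, and let $Z$ be any random variable. Let $Y(t)$ be $X$ plus white Gaussian noise of variance $t$, and let $U$ be $S$ plus white Gaussian noise of variance $\tau$. These noises are independent of each other and of $(X,S,Z)$. Let $\nu_j=e^{-2j}\nu_0$, let $q\ge0$ be an integer, and let $\tau=\sigma\nu_q$ with $\sigma\ge1$. Suppose that

- (a) $\overline{\rm mmse}(S|Y(\nu_j),Z)\le\gamma\nu_j$ for $0\le j\le q$;
- (b) $\bar h(Y(\nu_0)|Z)-\bar h(Y(\nu_{q+1})|Z)\le\epsilon_1$;
- (c) $\bar h(Y(\nu_q)|S,Z)-\bar h(Y(\nu_{q+1})|S,Z)\le\epsilon_2$.

If $\epsilon=(q+1)\epsilon_1+\epsilon_2\le1$, then
$$\bar h(Y(e^4\tau)|U,Z)-\bar h(Y(\nu_q)|U,Z)\le c\Big[(\epsilon_1\tau/\nu_0)^{1/4}+(\gamma\epsilon)^{1/4}+\epsilon^{1/4}(1+\log\sigma)\Big]. \tag{4}$$

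Informally, (b) says that the channel is used almost to capacity, and (c) says that further reducing the noise reveals little more about $S$. Lemma 2 shows that a code with both properties cannot have small loss. Uncoded transmission escapes by violating (c).

## III. Main Results for Gaussian Broadcast Channels

**Theorem 1.** Let $K\ge2$ and $N_k=e^{-2k}$. Then
$$c\,\frac{K}{\log^4K}\le\Gamma_{\rm hard}\le K,\qquad \Gamma_{\rm soft}\ge c\,\frac{\sqrt K}{\log^2K}.$$

Thus any guarantee for hard interfaces that holds on all broadcast channels, as the guarantee of [1] does, has a factor of at least $cK/\log^4K$.

**Theorem 2.** Let $K\ge2$, $g=\lceil\log_4K\rceil$, $\lambda=4^{g+3}(1+2/K)$ and $N_k=\lambda^{-k}$. Then
$$c\,\frac{\sqrt K}{\log^{3/2}K}\le\Gamma_{\rm hard}=O(\sqrt K).$$

By (2), error-free bits lose at least $K/2$ on both channels. So the spacing of the users, which hardly matters for error-free bits, changes the exponent of the loss for unreliable ones.

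## IV. Proof of the Main Results

### A. An Inner Bound

We prove the upper bound in Theorem 2. Each user decodes some layers of a superposition code and reads the leading bits of the next layer without decoding it, as in systematic source-channel coding [16].

Put $d=g+3$, $P_0=1$, $P_k=KN_k$ for $1\le k\le K$, and $P_{K+1}=0$. Layer $j$, for $0\le j\le K$, has power $P_j-P_{j+1}$.

*Source code.* Layer $0$ carries a $3n$-bit description of the integer parts of the samples. Their entropy is below $3$ bits per sample, so the description fails with vanishing probability. Layer $j\ge1$ carries binary digits $(j-1)d+1,\dots,jd$ of the fractional part of each sample.

*Channel code.* Layer $0$ uses a random Gaussian codebook. For $j\ge1$, split the real line into $2^g$ intervals of equal probability under $\mathcal N(0,P_j-P_{j+1})$, labeled in increasing binary order. For each message, the first $g$ of the $d$ bits belonging to sample $t$ select an interval. Coordinate $t$ of the codeword is drawn from the Gaussian law conditioned on that interval. All draws are independent and are shared.

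Averaged over messages, the law of a codeword is i.i.d. Gaussian. The usual union bound for threshold decoding therefore applies unchanged. For $j<K$, users $k>j$ decode layer $j$ with exponentially small error probability at any rate, in bits, below
$$\tfrac12\log_2\frac{P_j}{(K+1)N_{j+1}}.$$
This quantity exceeds $3$ for $j=0$ and exceeds $d$ for $j\ge1$.

After removing layers $0,\dots,k-1$, user $k$ sees layer $k$ in Gaussian noise of variance $P_{k+1}+N_k\le2N_k$. It outputs the label of the interval containing each coordinate. The $s$-th bit of the label is wrong only if the noise crosses one of $2^s-1$ endpoints. The signal density is at most $(\pi KN_k)^{-1/2}$, and the mean absolute noise is at most $2(N_k/\pi)^{1/2}$. For large $n$, this bit therefore has error probability at most $2^s/\sqrt K$. Bits without a guarantee below $1/2$ are guessed.

*Distortion.* Under independent errors with these probabilities, the decoded layers are entirely correct with probability tending to $1$. The failure events contribute $o(1)$ if the reconstruction is projected onto the ball of radius $2\sqrt n$. By Minkowski's inequality,
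$$\sqrt{D_k}\le2^{-(k-1)d}\Big(\sum_{s=1}^g2^{-s}\,2^{s/2}K^{-1/4}+2^{-g}\Big)+o(1)\le4\cdot2^{-(k-1)d}K^{-1/4}+o(1).$$
Finally, $4^{-(k-1)d}=4^d(1+2/K)^kN_k\le256e^2KN_k$. Hence $D_k=O(\sqrt K)\,D_k^*$. ∎

### B. An Outer Bound

Let $L=\log K$, let $K$ exceed a sufficiently large absolute constant, and let $N_k=e^{-2rk}$ with $1\le r\le L$. The following proposition extracts the setting of Lemma 2 from an arbitrary scheme.

**Proposition 1.** There is an absolute constant $c_1$ with the following property. Consider a scheme with loss $1\le\gamma\le K$. Let $1\le\ell\le2L$ be an integer, let $\gamma\le\sigma\le e^{2r\ell-4}$, and put
$$u=c_1(\ell L/K+\gamma/\sigma),\qquad\delta=\omega(u).$$
Assume $u\le1$ and $\delta r\ell\le1/c_1$.

Then there are $\mathbf X,\mathbf S,Z$ and indices $1\le k^-<k^+=k^-+\ell<K$ such that the following hold. Here $\tau=\sigma N_{k^+}$, the variables $\mathbf Y(t)$ and $\mathbf U$ are as in Lemma 2, and $\mathbf Y_k=\mathbf Y(N_k)$.

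1. $\overline{\rm mmse}(\mathbf S|\mathbf Y_k,Z)\le\gamma N_k$ for $k^-\le k\le k^+$.
2. $\bar h(\mathbf Y_{k^-}|Z)-\bar h(\mathbf Y_{k^++1}|Z)\le c\,\ell L/K$.
3. $\bar h(\mathbf Y_{k^+}|\mathbf S,Z)-\bar h(\mathbf Y_{k^++1}|\mathbf S,Z)\le c(\ell L/K+\delta r\ell)$.
4. $\bar h(\mathbf Y(e^4\tau)|\mathbf U,Z)-\bar h(\mathbf Y_{k^+}|\mathbf U,Z)\ge1$.

*Proof.* From now on $\psi_{ik}$ and $C_{ik}$ are divided by $n$. Write $C_{\mathcal B,k}=\sum_{i\in\mathcal B}C_{ik}$, and let $C_k$ be the sum over all bits.

*Step 1: Unused capacity of the interface.* Let $V_{ik}$ be the output of $T_{ik}$ on the source bit $B_i$. We take these outputs physically degraded in $k$ and conditionally independent across $i$, with $V_{i0}$ constant.

A *state* $\mathbf k\in\{0,\dots,K\}^M$ specifies an observation $V_{\mathbf k}=(V_{ik_i})_i$. For $R$ a constant or a noisy copy of $S$, define
$$\Delta(\mathbf k|R)=\sum_iC_{ik_i}-\tfrac1nI(B;V_{\mathbf k}|R).$$
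We omit $R$ when it is constant, and write $k$ for the state with all entries $k$. Then $\Delta(0|R)=0$ and
$$\Delta(\mathbf k|R)=\Delta(\mathbf k)+\tfrac1nI(R;V_{\mathbf k}). \tag{5}$$
By the chain rule, raising entry $i$ from $k$ to $k'$ increases $\Delta(\mathbf k|R)$ by
$$\mathbb E(\psi_{ik'}-\psi_{ik})(\mu),\qquad\mu=\mathbb E[B_i|R,(V_{jk_j})_{j\ne i}]. \tag{6}$$
This increment is nonnegative. By convexity, it can only grow if the other entries are raised or $R$ is made less noisy.

*Step 2: Windows.* Let $s_i$ be the least $k\ge1$ with $C_{iK}-C_{ik}\le\delta C_{iK}$. For window $w$, put
$$k^-=(w-1)\ell,\qquad k^+=w\ell,\qquad\mathcal A=\mathcal A_w=\{i:k^-<s_i\le k^+\}.$$
We consider $2\le w\le\lfloor(K-1)/\ell\rfloor$, which gives between $K/(2\ell)$ and $K/\ell$ windows. Let $(k,k')$ denote the state equal to $k$ on $\mathcal A$ and to $k'$ elsewhere.

Let $U_w$ be $S$ plus white Gaussian noise of variance $\sigma N_{w\ell}$, with $U_w$ a degraded version of $U_{w+1}$. We write $U$ when the window is fixed.

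*Step 3: Coupling the two codes.* Run $M$ independent copies of the channel code on uniform bits $\mathbf A$, arranged in rows by the interleaver. Let $\mathbf X\in\mathbb R^{Mn}$ be the total input, and take $\mathbf Y(t)$ physically degraded in $t$. All quantities involving $\mathbf Y$ are conditioned on the shared randomness, which is appended to $Z$ at the end.

Independently, attach to each row a copy of $(S,U,B,V)$. Let $Z$ consist, for every row, of the outputs $V_{ik^+}$ for $i\notin\mathcal A$ and the signs $\Lambda_i=A_iB_i$ for $i\in\mathcal A$. Thus only the bits in $\mathcal A$ link the source to the channel, and
$$(\mathbf S,\mathbf U,Z)\leftrightarrow\mathbf A_{\mathcal A}\leftrightarrow\mathbf Y(t) \tag{7}$$
is a Markov chain.

Within a row, the signs $\Lambda_i$ are uniform and independent of $(S,U,B,V)$. Multiplying the decision in $\hat A_{ik}$ by $\Lambda_i$ gives an output of $T_{ik}$ on $B_i$. The noises of these outputs are independent of one another and of the row's $(S,U,B,V,\Lambda)$. For $k\le k^+$, the source decoder can therefore be run from $(\mathbf Y_k,Z)$. This proves claim 1 in every window.

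Mutual information is superadditive over independent inputs, and the inputs attached to different rows are independent. Applying this and data processing row by row gives, for every set $\mathcal B$ and for $R$ constant or equal to $U$,
$$\bar I(\mathbf A_{\mathcal B};\mathbf Y_k)\ge C_{\mathcal B,k}, \tag{8}$$
$$\bar I(\mathbf A_{\mathcal A};\mathbf Y_k|Z)\ge C_{\mathcal A,k}-\Delta(k,k^+)+\Delta(0,k^+), \tag{9}$$
$$\bar I(\mathbf R,Z;\mathbf Y_k)\ge\Delta(k,k^+|R)-\Delta(0,k^+|R). \tag{10}$$
For (9) and (10), note that in one row the information between $A_{\mathcal A}$ and its decoder outputs is $nC_{\mathcal A,k}$. Given that row's $R$ and $Z$, it is $I(B;V_{\mathcal A,k}|R,V_{\mathcal A^c,k^+})$.

*Step 4: Five budgets.* For $t\le N_1$, the capacity at noise level $t$ is at most $\frac12\log(1/t)+0.07$. With the rate-distortion bound and (8), this gives
$$rK-\tfrac12\log\gamma\le\tfrac1nI(B;V_K)\le C_K\le\bar I(\mathbf A;\mathbf Y_K)\le rK+0.07.$$
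Using also the capacity bound for user $1$, we see that each of
$$\Delta(K),\qquad\bar I(\mathbf A;\mathbf Y_K)-C_K,\qquad\bar h(\mathbf Y_1)-\bar h(\mathbf Y_K)$$
is at most $L$. Define the nonnegative quantities
$$\begin{aligned}
\alpha_w&=\bar h(\mathbf Y_{k^-})-\bar h(\mathbf Y_{k^++1}),&
\beta_w&=\bar I(\mathbf A_{\mathcal A};\mathbf Y_K)-C_{\mathcal A,K},\\
\zeta_w&=\Delta(K,k^+)-\Delta(k^-,k^+),&
\eta_w&=C_{\mathcal A,K}-C_{\mathcal A,k^+},\\
\chi_w&=\Delta(0,k^+|U_w)-\Delta(0,k^-|U_w).
\end{aligned}$$
Telescoping gives $\sum_w\alpha_w\le2L$. Superadditivity and (8) give $\sum_w\beta_w\le L$. The definition of $s_i$ gives $\sum_w\eta_w\le\delta C_K$.

To bound $\sum_w\zeta_w$, raise the state from $0$ in stages $w=1,2,\dots$. In stage $w$, first raise the bits with $s_i>w\ell$ to $w\ell$, and then raise $\mathcal A_w$ from $(w-1)\ell$ to $K$. During the second move, all other entries are at least $w\ell$. By (6), that move adds at least $\zeta_w$. Hence $\sum_w\zeta_w\le\Delta(K)\le L$.

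To bound $\sum_w\chi_w$, let $\mu_{iw}=\mathbb E[B_i|U_w,(V_{j,w\ell})_{j\ne i}]$, which is a martingale in $w$. By (6),
$$\chi_w\le\sum_{i\notin\mathcal A_w}\mathbb E(\psi_{i,w\ell}-\psi_{i,(w-1)\ell})(\mu_{iw}).$$
Fix $i$. Its terms with $s_i\le(w-1)\ell$ sum to at most $\delta C_{iK}$.

Its remaining terms have $w\ell<s_i$. If there are any, let $v$ be the last such window. Put $k_w'=(w+1)\ell$, except that $k_w'=K$ in the final window. By convexity, Lemma 1, and convexity again, these terms sum to at most
$$\mathbb E\psi_{i,v\ell}(\mu_{iv})\le\frac2u\,\mathbb E(\psi_{iK}-\psi_{i,v\ell})(\mu_{iv})\le\frac2u\sum_w\mathbb E(\psi_{ik_w'}-\psi_{i,w\ell})(\mu_{iw}).$$
By (6) and (5), the last sum, added over $i$, is at most
$$\sum_w\big[\Delta(k_w'|U_w)-\Delta(w\ell|U_w)\big]\le\Delta(K)+\sum_w\tfrac1nI(U_w;S|V_{w\ell})\le L+\frac K\ell\cdot\frac{\gamma}{2\sigma}.$$
Here we used $\frac1nI(U_w;S|V_{w\ell})\le\frac12\log(1+\gamma/\sigma)$. By the choice of $u$,
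$$\sum_w\chi_w\le\delta C_K+\frac{2K}{c_1\ell}.$$

By Markov's inequality, in some window all five quantities are at most six times their averages. In that window, for $c_1$ large enough,
$$\alpha,\beta,\zeta\le c\,\ell L/K,\qquad\eta\le c\,\delta r\ell,\qquad\chi\le\tfrac12 .$$

*Step 5: Claims 2–4.* By (7), (9) and (10),
$$\bar I(Z;\mathbf Y_K)\le\beta+\Delta(K,k^+)-\Delta(0,k^+),$$
$$\bar I(Z;\mathbf Y_{k^-})\ge\Delta(k^-,k^+)-\Delta(0,k^+).$$
The left side of claim 2 is therefore at most $\alpha+\beta+\zeta$.

By (7) and (8), the left side of claim 3 is at most
$$\alpha+\bar I(\mathbf A_{\mathcal A};\mathbf Y_K|\mathbf Y_{k^+})\le\alpha+\beta+\eta.$$

For claim 4, note that $e^4\tau\le N_{k^-}$. By (7), superadditivity, (8) and the capacity bound,
$$\bar I(\mathbf U,Z;\mathbf Y(e^4\tau))\le\bar I(\mathbf A_{\mathcal A};\mathbf Y(e^4\tau))\le\tfrac12\log\tfrac1\tau-2+0.07-C_{\mathcal A^c,k^-}.$$
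On the other hand, $D_{k^+}\le\tau$ and $\Delta(0,k^-|U)\le C_{\mathcal A^c,k^-}$. So (10), (5) and (3) give
$$\bar I(\mathbf U,Z;\mathbf Y_{k^+})\ge\Delta(k^+|U)-\Delta(0,k^+|U)\ge\tfrac12\log\tfrac1{2\tau}-\chi-C_{\mathcal A^c,k^-}.$$
The second information exceeds the first by at least $1$. Since $\bar h(\mathbf Y(e^4\tau))\ge\bar h(\mathbf Y_{k^+})$, claim 4 follows. ∎

### C. The Loss Factors

Every scheme has $\gamma\ge1$, so we may assume that $K$ is large. In each case below, claims 1–3 supply the hypotheses of Lemma 2. Claim 4 then says that the right side of (4) is at least $1$.

*Proof of Theorem 1.* We may assume $\gamma\le K$. Take $r=1$, $\ell=\lceil L\rceil+2$ and $\sigma=e^{2\ell-4}\ge K^2$. Then $u=\Theta(L^2/K)$. Hence $\delta=O(L^3/K)$ in the hard case and $\delta=O(L/\sqrt K)$ in the soft case, and Proposition 1 applies.

Use Lemma 2 with $\nu_0=N_{k^-}$ and $q=\ell$. We have $\tau\le\nu_0$, $\epsilon_1=O(L^2/K)$, and
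$$\epsilon=O(L^4/K)\ \text{ (hard)},\qquad\epsilon=O(L^2/\sqrt K)\ \text{ (soft)}.$$
The first and third terms of (4) tend to zero as $K$ grows. Hence $\gamma\epsilon\ge c$, which gives both lower bounds. ∎

*Proof of the lower bound in Theorem 2.* We may assume $\gamma\le\sqrt K$. Take $r=\frac12\log\lambda$, $\ell=1$ and $\sigma=K/(c_2L)$. Then $u=\Theta(\gamma L/K)$ and $\delta=O(\gamma L^2/K)$, so Proposition 1 applies.

Use Lemma 2 with $\nu_0=N_{k^+}$ and $q=0$. Then $\epsilon_1\le cL/K$ and $\epsilon=O(\gamma L^3/K)$. Since $\epsilon_1\tau/\nu_0\le c/c_2$, a large $c_2$ makes the first term of (4) contribute at most $1/3$. The third term tends to zero. Hence $\gamma\epsilon\ge c$, that is, $\gamma^2\ge cK/L^3$. ∎

## V. Concluding Remarks

Allowing arbitrary bit error rates, and an arbitrary source code matched to them, leaves the worst-case loss of separation at $K^{1-o(1)}$. On the channel of Theorem 2, the same freedom reduces the loss to $K^{1/2+o(1)}$.

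Two gaps remain. We have not determined the logarithmic factors. For soft decisions, the worst-case exponent is only shown to be at least $1/2$, against the upper bound $1$. The weaker exponent comes entirely from the function $\omega$ in Lemma 1.

The bounds concern schemes in which the two codes communicate only through the reliability of individual bits. They do not cover a channel code that exploits the statistics of the source bits, as the training procedure of [4] may, or a source code that relies on dependence between errors.

## Appendix

*Proof of Lemma 1.* Put $m_j=\mathbb E\theta_{iK}^{2j}$, $m_j'=\mathbb E\theta_{ik}^{2j}$ and $v=1-m_1'/m_1$. Then
$$(\psi_{iK}-\psi_{ik})(\mu)\ge\mu^2vm_1/2,\qquad\psi_{ik}(\mu)\le\mu^2m_1.$$
It suffices to prove $v>u$. Since $\omega$ is increasing, this follows once we show that the relative gap $1-C_{ik}/C_{iK}$ is at most $\omega(v)$. We use $C_{iK}\ge m_1/2$ and $2j(2j-1)\ge2j^2$.

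For a BSC, $m_j-m_j'=m_1^j(1-(1-v)^j)\le m_1\min(1,jv)$. The relative gap is at most
$$\sum_j\min(j^{-2},v/j)\le v(2+\log\tfrac1v).$$

In general, $\theta_{ik}$ is a conditional expectation of $\theta_{iK}$, and $\mathbb E(\theta_{iK}-\theta_{ik})^2=vm_1$. Taylor's formula gives $m_j-m_j'\le m_1\min(1,j(2j-1)v)$. The relative gap is at most
$$\sum_j\min(j^{-2},v)\le2\sqrt v.\qquad∎$$

*Proof of Lemma 2.* Let $n$ be the dimension, and let $Y_j=Y(\nu_j)$ be physically degraded. Let $J_j$ be the Fisher information of $Y_j$ given $Z$, and $J_*$ that of $Y_q$ given $(S,Z)$. Fisher information decreases when noise is added. De Bruijn's identity, with (b) and (c), therefore gives
$$\sum_{j=0}^q\nu_jJ_j\le3n\epsilon_1,\qquad\nu_qJ_*\le3n\epsilon_2. \tag{11}$$

Fix $t>0$ and, for now, a value of $Z$. Let $P$ be the law of $(Y_q/\sqrt t,\,S/\sqrt\tau)$. Let $Q$ be the law obtained by adding a standard Gaussian vector $G$ to the first component. Their quadratic Wasserstein distance $W$ satisfies $W\le\sqrt n$. We show that $W$ is in fact much smaller.

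*A test function.* Let $(x,x')$ be an optimal coupling of $P$ and $Q$, and put $v=x'-x$. There is a proper lower semicontinuous convex function $\varphi$ with $x'\in\partial\varphi(x)$ almost surely [17, Theorem 2.12]. Its Moreau envelope
$$f(w)=\min_z\{\varphi(z)+|w-z|^2/2\}$$
satisfies $\nabla f(x+x')=x'$, and $2\nabla f-{\rm id}$ is $1$-Lipschitz.

Hence $\Psi(w)=f(2w)-|w|^2$ has a $2$-Lipschitz gradient, equal to $v$ at the midpoint $(x+x')/2$. Expanding about the midpoint gives
$$\Psi(x')-\Psi(x)\ge|v|^2/2,\qquad|\nabla\Psi(x)|\le2|v|.$$
Define
$$F(y,s)=\int_0^1\mathbb E\,\nabla_y\Psi(y+\sqrt a\,G,s)\,da.$$
Then $F$ is $2$-Lipschitz and $\mathbb E_P|F|^2\le(2W+2\sqrt n)^2\le16n$. By the heat equation,
$$W^2\le2(\mathbb E_Q\Psi-\mathbb E_P\Psi)=\mathbb E_P\,{\rm div}_yF. \tag{12}$$

*A martingale of scores.* Let $\xi=(Y_q-X)/\nu_q$, and abbreviate $F=F(Y_q/\sqrt t,S/\sqrt\tau)$. Gaussian integration by parts turns the right side of (12) into $\sqrt t\,\mathbb E\langle\xi,F\rangle$.

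Put $\xi_j=\mathbb E[\xi|Y_j]$ for $0\le j\le q$, and $\xi_{q+1}=\mathbb E[\xi|Y_q,S]$. By degradedness these form a martingale. They are the negative scores of the corresponding laws, so their second moments, averaged over $Z$, are $J_0,\dots,J_q,J_*$.

Let $F_j=F(Y_j/\sqrt t,\,\mathbb E[S|Y_j]/\sqrt\tau)$. It is a function of $Y_j$, so it is orthogonal to $\xi_{j+1}-\xi_j$. Therefore
$$\mathbb E\langle\xi,F\rangle=\mathbb E\langle\xi_0,F\rangle+\sum_{j=0}^q\mathbb E\langle\xi_{j+1}-\xi_j,\,F-F_j\rangle.$$
By the Lipschitz bound and (a), the average of $\mathbb E|F-F_j|^2$ over $Z$ is at most $4n\nu_j(1/t+\gamma/\tau)$. Also $\mathbb E|\xi_{j+1}-\xi_j|^2\le\mathbb E|\xi_{j+1}|^2$. Applying the Cauchy–Schwarz inequality, averaging over $Z$ and using (11), we obtain
$$\mathbb EW^2\le cn\Big[\sqrt{\epsilon_1t/\nu_0}+\sqrt{\epsilon(1+\gamma t/\tau)}\Big]. \tag{13}$$

*From transport to entropy.* Again fix $Z$. Let $G'$ be an independent standard Gaussian vector in $\mathbb R^{2n}$, and let $p$ be the density of $x+G'$. The Hessian of $-\log p$ is at most the identity, and the Fisher information of $p$ is at most $2n$. As in [14],
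$$h(x'+G')\le\mathbb E[-\log p(x+G'+v)]\le h(x+G')+\sqrt{2n}\,W+W^2/2\le h(x+G')+2\sqrt n\,W.$$
Undo the scaling, average over $Z$ and apply (13). This gives
$$\bar h(Y(\nu_q+2t)|U,Z)-\bar h(Y(\nu_q+t)|U,Z)\le c\Big[(\epsilon_1t/\nu_0)^{1/4}+(\gamma\epsilon t/\tau)^{1/4}+\epsilon^{1/4}\Big].$$

Sum this over $t=2^i\nu_q\le e^4\tau$, $i\ge0$. The corresponding intervals cover the noise levels from $2\nu_q$ to $e^4\tau$. The first two terms form geometric series, and there are $O(1+\log\sigma)$ summands.

The remaining interval, from $\nu_q$ to $2\nu_q$, contributes at most $\nu_qJ_*/(2n)\le2\epsilon$. This follows from de Bruijn's identity, since conditioning on $S$ rather than $U$ can only increase Fisher information. The bound (4) follows. ∎
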